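# Gap-Dependent Minimax Rates for Spline-Based Maximum Likelihood Estimation in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For the Cox model with case 2 interval censoring, the monotone spline maximum likelihood estimator is known to converge at rate $n^{-p/(2p+1)}$ when the gap $D$ between the two examinations is bounded away from zero. We remove this restriction and show how the optimal rate depends on the law of $D$. The covariates are bounded, and the log baseline cumulative hazard has smoothness $p\ge2$ and a positive derivative on a compact window. The examination density covers the window and is Lipschitz up to a possibly unbounded factor $\gamma(D)$, with $\gamma(t)/t$ non-increasing or bounded. With a suitable number of knots, which can be estimated when $p$ is known, the squared $L_2$ error is of order at most $\min_K\{K^{-2p}+n^{-1}\sum_{k\le K}1/\psi(k)\}$, where $\psi(k)=1+E\min(k^2D,1/D)$. We prove a matching local minimax lower bound. For a fixed design, the known rate is therefore optimal if and only if $E(1/D)<\infty$, and $\gamma(t)=t^{-\lambda}$ with $0<\lambda<1$ gives the faster rate $n^{-p/(2p+1-\lambda)}$. The same fit estimates the regression parameter efficiently, and the least-squares standard errors remain consistent.

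*Key words:* duality, efficient estimation, examination design, minimax rate, non-separated interval censoring, sieve likelihood

## 1. Introduction

An event time is interval-censored when a study records only its position relative to some examination times. A pair of close examinations seldom brackets the event, but when it does, it locates the event precisely. How much such pairs contribute is a basic question in the analysis of these data.

The standard regression theory excludes close pairs. For the Cox (1972) model, Huang (1996) proved efficiency of the maximum likelihood estimator with current status data, and Huang & Wellner (1997) considered two examinations. Zhang *et al.* (2010) estimated the log baseline cumulative hazard by a monotone B-spline. They obtained the rate $n^{-p/(2p+1)}$ for a baseline with $p$ derivatives, together with efficiency for the regression parameter. Zeng *et al.* (2016) established efficiency for transformation models with a random number of examinations, and Lu *et al.* (2019) obtained the usual non-parametric rate and efficiency for penalized splines. The last three papers all assume *separation*, that is, a fixed positive lower bound on the gap between examinations. Wu & Halabi (2026) recently developed likelihood ratio tests for the spline sieve.

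More is known about close examinations when there are no covariates. Geskus & Groeneboom (1999) proved efficiency for smooth functionals without separation. Birgé (1999) showed that an examination density that is positive on the diagonal improves the minimax rate from $n^{-1/3}$ to $(n\log n)^{-1/3}$; see also Groeneboom & Ketelaars (2011). Polyanskiy & Wu (2019) characterized the minimax risk at a point through a modulus of continuity. Birgé's logarithmic gain is the closest precedent for our results.

In this article, we study the estimator of Zhang *et al.* (2010) without separation. We give one formula for its rate in terms of the gap distribution, prove that this rate is minimax, and show that efficiency for the regression parameter is retained. The gain over $n^{-p/(2p+1)}$ can be logarithmic or polynomial, and some designs give the parametric rate up to logarithms. The upper bounds allow an unbounded examination density, subject to a monotonicity condition in the gap. They require smoothness $p\ge2$, quasi-uniform knots and a positive lower bound on the sum of the marginal examination densities. The lower bound needs no regularity of the examination law.

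Without separation, the information norm is stronger than the $L_2$ norm, so a rate derived from the likelihood distance alone misses the gain. We recover it by the Aubin–Nitsche duality argument of finite element theory (Ciarlet, 1978). The main step is a regularity estimate for the non-local information operator. Its use of the sign of a boundary term is modelled on the classical argument for convex domains (Grisvard, 1985). The localization by concavity is in the spirit of Huang (2001).

Section 2 introduces the model, and section 3 the estimator and the choice of knots. Section 4 states the theorems, section 5 evaluates the rate for several designs, and section 6 discusses limitations. Proofs are in the Appendices.

## 2. Model and likelihood

Given $Z\in R^d$, the event time $T$ has cumulative hazard $\Lambda_0(t)\exp(\theta_0^{\mathrm T}Z)$. The examination times $U<V$ are conditionally independent of $T$ given $Z$, and the law of $(U,V,Z)$, called the *design*, does not involve $(\theta_0,\Lambda_0)$. Examinations take place in a compact window on which $0<\Lambda_0<\infty$. We relabel time so that this window is $[0,1]$, and put $D=V-U$.

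We observe $n$ independent copies of $X=(\delta_1,\delta_2,\delta_3,U,V,Z)$, where $\delta_1,\delta_2,\delta_3$ indicate $T\le U$, $U<T\le V$ and $T>V$. Let $\phi=\log\Lambda$, $\tau=(\theta,\phi)$ and $G(x)=1-\exp(-e^x)$. One subject contributes the log-likelihood

$$l(\tau)=\delta_1\log G(x)+\delta_2\log\{G(y)-G(x)\}+\delta_3\log\{1-G(y)\},\tag{1}$$

where $x=\theta^{\mathrm T}Z+\phi(U)$ and $y=\theta^{\mathrm T}Z+\phi(V)$. Because $G'$ is log-concave, $l$ is concave in $\tau$ over non-decreasing $\phi$ (Pratt, 1981).

## 3. Spline-based sieve estimation

Partition $[0,1]$ into $K$ intervals, and let $\mathcal S_K$ be the splines of order $m$ with simple knots at the partition points. Let $\mathcal M_K$ consist of those with non-decreasing B-spline coefficients. Following Zhang *et al.* (2010), we define $\hat\tau_n=(\hat\theta_n,\hat\phi_n)$ as the maximizer of $\mathbb P_nl(\tau)$ over $R^d\times\mathcal M_K$, where $\mathbb P_n$ is the empirical measure.

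The design enters the rate through

$$\psi(x)=1+E\min(x^2D,\,1/D),\qquad N(K)=\sum_{k=1}^K\frac1{\psi(k)}.$$

We shall see that $\psi(k)$ is the order of the information about a perturbation of $\phi$ at frequency $k$. Directly from the definition,

$$1\le\psi(x)\le1+x,\qquad \psi(x)\text{ is non-decreasing},\qquad \psi(x)/x^2\text{ is non-increasing}.\tag{2}$$

For smoothness $p$, define

$$r_n^2=\min_{K\ge1}\{N(K)/n+K^{-2p}\},\qquad K_n^*=\min\{K\ge1:K^{2p+1}\ge n\psi(K)\}.$$

To choose $K$ from the data, put $\hat\psi(x)=1+\mathbb P_n\min(x^2D,1/D)$. Let $\hat K_n$ be the smallest power of two satisfying $K^{2p+1}\ge n\hat\psi(K)$.

## 4. Asymptotic properties

Errors are measured in the metric of Zhang *et al.* (2010),

$$d^2(\tau,\tau_0)=|\theta-\theta_0|^2+E(\phi-\phi_0)^2(U)+E(\phi-\phi_0)^2(V).$$

The Hölder norm of order $p$ is the sum of the supremum norms of the derivatives up to order $j=\lceil p\rceil-1$ and the $(p-j)$-Hölder constant of the $j$th derivative. Let $\Phi_p(M)$ contain the functions on $[0,1]$ with Hölder norm at most $M$ and derivative at least $1/M$. We assume the following for a fixed $M\ge1$.

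- (C1) $|Z|\le M$, and the eigenvalues of $E\,\mathrm{var}(Z\mid U)$ are at least $1/M$.
- (C2) $|\theta_0|\le M$.
- (C3) $\phi_0\in\Phi_p(M)$ for some $p\ge2$.
- (C4) Given $Z=z$, the pair $(U,V)$ has density
$$(v-u)\{q(u,v,z)\nu(v-u)+q_1(u,v,z)\nu_1(v-u)\},\qquad0\le u<v\le1.$$
Here $\nu\ge0$ is non-increasing on $(0,1)$, and $\nu_1$ is measurable with $0\le\nu_1\le M$. The functions $q$ and $q_1$ are $M$-Lipschitz in $(u,v)$, with $1/M\le q\le M$ and $0\le q_1\le M$.
- (C5) The marginal densities satisfy $f_U+f_V\ge1/M$ on $[0,1]$.
- (C6) $m\ge p$, and the partition is non-random, with interval lengths in $[1/(MK),M/K]$.

The function $\nu$ may vanish or be unbounded. A separated design with minimal gap $t_0$ and a Lipschitz density on $\{v-u\ge t_0\}$ corresponds to $\nu=0$ and $\nu_1(t)=1_{[t\ge t_0]}/t$. The design and $\tau_0$ may change with $n$, provided $M$ does not. The results are therefore uniform over these conditions.

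**Theorem 1**

*Suppose that* (C1)–(C6) *hold and that $K=K_n$ satisfies*

$$K\to\infty,\qquad K^4=O(n),\qquad K^4/\{n\psi(K)\}\to0.\tag{3}$$

*Then $\hat\tau_n$ exists and is unique with probability tending to one, and*

$$d^2(\hat\tau_n,\tau_0)=O_p\{N(K)/n+K^{-2p}\}.$$

For a direction $\eta=(\alpha,h)$ with $\alpha\in R^d$ and $h$ Lipschitz, let $\dot l(\tau)[\eta]$ be the derivative of (1) along $\eta$. Put

$$A(\eta,\tilde\eta)=E\,\dot l(\tau_0)[\eta]\,\dot l(\tau_0)[\tilde\eta].$$

The efficient information matrix $I$ (Bickel *et al.*, 1993) and its least-squares estimator $\hat I_n$ (Zhang *et al.*, 2010) are the symmetric matrices defined by

$$\alpha^{\mathrm T}I\alpha=\inf_hA\{(\alpha,h),(\alpha,h)\},\qquad\alpha^{\mathrm T}\hat I_n\alpha=\min_{h\in\mathcal S_K}\mathbb P_n\{\dot l(\hat\tau_n)[(\alpha,h)]\}^2.$$

Let $l^*$ be the corresponding efficient score.

**Theorem 2**

*Suppose that the conditions of theorem 1 hold and that $n\psi(K)/K^{2p+2}\to0$. Then the eigenvalues of $I$ are bounded away from zero and infinity, and*

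$$n^{1/2}(\hat\theta_n-\theta_0)=n^{1/2}I^{-1}\mathbb P_nl^*+o_p(1).$$

*Moreover, $n^{1/2}I^{1/2}(\hat\theta_n-\theta_0)$ converges in distribution to a standard normal vector, and $\hat I_n-I\to0$ in probability.*

Under separation, $\psi$ is bounded. With $K\asymp n^v$, theorems 1 and 2 then give the conclusions of Zhang *et al.* (2010) for $1/(2p+2)<v<1/4$, which contains their range when $p\ge2$. Those authors also allow $p=1$, and they do not impose (C5) or the lower bound on the knot spacings.

The next theorem applies to every design. Here $\|\cdot\|$ is the norm of $L_2[0,1]$.

**Theorem 3**

*Assume* (C2) *and* (C3). *Let the design be arbitrary, subject to $0\le U<V\le1$ and $|Z|\le M$. For $\varrho>0$, let $\Phi$ be the set of $\phi\in\Phi_p(2M)$ within Hölder distance $\varrho$ of $\phi_0$. There is $c>0$, depending only on $(M,p,\varrho)$, such that for all large $n$*

$$\inf_{\tilde\phi}\sup_{\phi\in\Phi}P_{\theta_0,\phi}(\|\tilde\phi-\phi\|\ge cr_n)\ge1/7.$$

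*The infimum is over all estimators, including those that use $\theta_0$ and the design.*

Under (C4) and (C5), the baseline part of $d$ is equivalent to $\|\cdot\|$, so the two bounds match.

**Corollary 1**

*Assume* (C1)–(C6), *and take $K\asymp K_n^*$ or $K=\hat K_n$. Then $d(\hat\tau_n,\tau_0)=O_p(r_n)$, which is the minimax rate, and the conclusions of theorem 2 hold. For a fixed design, $r_n\asymp n^{-p/(2p+1)}$ if $E(1/D)<\infty$, and $r_n=o(n^{-p/(2p+1)})$ otherwise.*

## 5. Examples

Let the conditional density of $(U,V)$ be proportional to $q(u,v,z)\gamma(v-u)$, with $q$ as in (C4). Each $\gamma$ in Table 1 satisfies (C4) and (C5). The entries follow from

$$\psi(k)\asymp1+k^2\int_0^{1/k}t\gamma(t)\,dt+\int_{1/k}^1t^{-1}\gamma(t)\,dt.$$

Table 1. *Orders of $\psi(k)$ for large $k$, of the number of knots and of the minimax rate*

| $\gamma(t)$ | $\psi(k)$ | $K_n^*$ | $r_n$ |
|---|---|---|---|
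| $t^{\lambda}$, $\lambda>0$ | $1$ | $n^{1/(2p+1)}$ | $n^{-p/(2p+1)}$ |
| $1$ | $\log k$ | $(n\log n)^{1/(2p+1)}$ | $(n\log n)^{-p/(2p+1)}$ |
| $t^{-\lambda}$, $0<\lambda<1$ | $k^\lambda$ | $n^{1/(2p+1-\lambda)}$ | $n^{-p/(2p+1-\lambda)}$ |
| $t^{-1}(1+\lambda-\log t)^{-1-\lambda}$, $\lambda>0$ | $k/(\log k)^{1+\lambda}$ | $\{n/(\log n)^{1+\lambda}\}^{1/(2p)}$ | $n^{-1/2}(\log n)^{1+\lambda/2}$ |

The second row covers two independent uniform examination times and extends Birgé's logarithmic gain to smooth baselines in the Cox model. The third row covers gap densities that behave near zero like gamma or Weibull densities with shape parameter $1-\lambda$. For $p=2$ and $\lambda=1/2$, the rate improves from $n^{-2/5}$ to $n^{-4/9}$. In the last row, the power of $n$ is parametric whatever the value of $p\ge2$.

## 6. Concluding remarks

Under (C1)–(C6), the spline likelihood extracts the information in close examinations at the optimal rate, and only the number of knots needs adjustment. The proofs use only that $G$ is smooth and that $G'$ is positive and strictly log-concave. They therefore also cover the proportional odds and probit models.

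We have not treated smoothness $p<2$, adaptation to unknown $p$, or more than two examinations per subject. The results are asymptotic, and we report no simulations.

## Appendices

### Appendix A: Proofs

The proofs rely on lemmas 1–5 of appendix B. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(M,p,m,d)$ and the bound in (3).

For $h\in L_2[0,1]$, let $\hat h_k$, $k\ge0$, be its coefficients in the orthonormal basis $1,\sqrt2\cos\pi kt$. Write $\Delta_th(u)=h(u+t)-h(u)$, with $\|\Delta_th\|$ taken over $[0,1-t]$. Define

$$[h]^2=\int_0^1\|\Delta_th\|^2\nu(t)\,dt,\qquad\|h\|_H^2=\|h\|^2+[h]^2,\qquad H=\{h:\|h\|_H<\infty\}.$$

For $\eta=(\alpha,h)$, put $\eta(t)=\alpha^{\mathrm T}Z+h(t)$ and

$$\|\eta\|_A^2=A(\eta,\eta),\qquad\|\eta\|_2^2=|\alpha|^2+\|h\|^2,\qquad\|\eta\|_L=|\alpha|+\|h\|_\infty+\|h'\|_\infty.$$

By lemmas 1 and 2, $A$ extends to an inner product that makes $R^d\times H$ a Hilbert space. Lipschitz directions are dense in it, and $\|\eta\|_A^2\asymp|\alpha|^2+\|h\|_H^2$. The score map extends by isometry.

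Let $\mathcal T_K=R^d\times\mathcal S_K$, with $A$-orthonormal basis $\{e_j\}$ of size $O(K)$. Set $W_n(\eta)=\mathbb P_n\dot l(\tau_0)[\eta]$ and

$$\varepsilon^2=K/n+K^{-2p}\psi(K),\qquad\zeta^2=K^3/\psi(K).$$

By (2), (3) and $p\ge2$,

$$\zeta^2\varepsilon^2=\frac{K^4}{n\psi(K)}+K^{3-2p}\to0,\qquad K^3\varepsilon^2=\frac{K^4}n+K^{3-2p}\psi(K)=O(1).\tag{4}$$

We use three standard facts about splines under (C6) (Schumaker, 1981, chapter 6; de Boor, 2001, chapters XI and XII).

- (S1) There is $\phi_K\in\mathcal S_K$ with $\|\phi_K-\phi_0\|_\infty+K^{-1}\|\phi_K'-\phi_0'\|_\infty\lesssim K^{-p}$.
- (S2) If $f''\in L_2$, there is $s\in\mathcal S_K$ with $\|f-s\|+K^{-1}\|f'-s'\|\lesssim K^{-2}\|f''\|$.
- (S3) Each B-spline coefficient of a spline is bounded in absolute value by a constant times the supremum norm of that spline on the support of the corresponding B-spline.

Put $\eta_0=(0,\phi_K-\phi_0)$. By (S1) and lemma 1(c),

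$$\|\eta_0\|_A\lesssim K^{-p}\psi(K)^{1/2}\le\varepsilon,\qquad\|\eta_0\|_L\lesssim K^{1-p}.\tag{5}$$

*Proof of theorem 1.* Existence and uniqueness are part of lemma 5. Since $f_U+f_V\asymp1$ (see appendix B), it suffices to bound $\|\hat\tau_n-\tau_0\|_2$. Let $\Pi$ be the $A$-orthogonal projection onto $\mathcal T_K$. Lemma 5 gives

$$\hat\tau_n-\tau_0=(\Pi\tau_0-\tau_0)+\sum_jW_n(e_j)e_j+\sum_jR_n(e_j)e_j.\tag{6}$$

For the first term, write $\eta=\tau_0-\Pi\tau_0=(\alpha,h)$, so that $\|\eta\|_A\le\|\eta_0\|_A$. By the Riesz theorem, there is $w\in R^d\times H$ such that

$$A\{w,(\tilde\alpha,\tilde h)\}=\alpha^{\mathrm T}\tilde\alpha+\langle h,\tilde h\rangle\quad\text{for all }(\tilde\alpha,\tilde h),\qquad\|w\|_A\lesssim\|\eta\|_2.$$

Lemma 4 and $\psi(K)\le2K^2$ provide $s\in\mathcal T_K$ with $\|w-s\|_A\lesssim\psi(K)^{-1/2}\|\eta\|_2$. As $\eta$ is $A$-orthogonal to $\mathcal T_K$, (5) yields

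$$\|\eta\|_2^2=A(w-s,\eta)\lesssim K^{-p}\|\eta\|_2.$$

Hence $\|\eta\|_2\lesssim K^{-p}$.

The squared $\|\cdot\|_2$ norm of the second term has expectation $n^{-1}\sum_j\|e_j\|_2^2$. Write $e_j=(\alpha_j,h_j)$. By lemma 1(a), the functional $(\alpha,h)\mapsto\hat h_k$ has norm $\lesssim\psi(k)^{-1/2}$. Bessel's inequality gives $\sum_j\hat h_{j,k}^2\lesssim1/\psi(k)$, and likewise $\sum_j|\alpha_j|^2\lesssim1$. Lemma 1(a) also gives $\sum_{k>K}\hat h_{j,k}^2\lesssim1/\psi(K)$ for each $j$. Therefore

$$\sum_j\|e_j\|_2^2\lesssim1+N(K)+K/\psi(K)\lesssim N(K).$$

The third term of (6) has $A$-norm $O_p(\zeta\varepsilon^2)$, which is $O_p\{\varepsilon\psi(K)^{-1/2}\}$ by (4). Since $\varepsilon^2/\psi(K)\le N(K)/n+K^{-2p}$, the theorem follows. ∎

*Proof of theorem 2.* Let $u_j$ be the $j$th unit vector of $R^d$. Let $\eta_j^*=(u_j,-\xi_j)$ be the projection of $(u_j,0)$ onto the $A$-orthogonal complement of $\{0\}\times H$. Then $l_j^*=\dot l(\tau_0)[\eta_j^*]$ and $I_{ij}=A(\eta_i^*,\eta_j^*)$. Lemma 2 gives $\alpha^{\mathrm T}I\alpha\asymp|\alpha|^2$. Orthogonality gives

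$$A(\hat\tau_n-\tau_0,\eta_j^*)=\{I(\hat\theta_n-\theta_0)\}_j.$$

Lemma 4, with $e=0$, provides a non-random $s_j\in\mathcal T_K$ with first component $u_j$ such that

$$\|s_j-\eta_j^*\|_A\lesssim K^{-1},\qquad\|s_j\|_L\lesssim K^{1/2}.$$

By lemma 5,

$$\begin{aligned}\{I(\hat\theta_n-\theta_0)\}_j&=W_n(s_j)+R_n(s_j)+A(\hat\tau_n-\tau_0,\eta_j^*-s_j)\\&=W_n(s_j)+O_p(K^{1/2}\varepsilon^2+\varepsilon/K).\end{aligned}$$

Now $n\varepsilon^2/K^2=K^{-1}+n\psi(K)K^{-2p-2}\to0$, and $K^{1/2}\varepsilon^2=O(\varepsilon/K)$ by (4). The remainder is thus $o_p(n^{-1/2})$. Also $W_n(s_j)-\mathbb P_nl_j^*$ is centred with variance $O(n^{-1}K^{-2})$. This proves the expansion.

The variables $\dot l(\tau_0)[s_j]$ are bounded by $CK^{1/2}=o(n^{1/2})$ and have covariance matrix $I+O(K^{-1})$. The Lindeberg theorem therefore gives asymptotic normality.

Finally, the minimum of $A\{(\alpha,h),(\alpha,h)\}$ over $h\in\mathcal S_K$ lies between $\alpha^{\mathrm T}I\alpha$ and $\|\sum_j\alpha_js_j\|_A^2=\alpha^{\mathrm T}I\alpha+O(|\alpha|^2/K)$. The last assertion of lemma 5 now gives $\hat I_n-I\to0$ in probability. ∎

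*Proof of theorem 3.* Write $K^*=K_n^*$, and note that $K^*\ge n^{1/(2p+1)}$. Its definition and (2) give, for large $n$,

$$(K^*)^{2p+1}\asymp n\psi(K^*),\qquad r_n^2\le2N(K^*)/n.\tag{7}$$

We use Assouad's method (Tsybakov, 2009) at all scales up to $K^*$. Take a compactly supported wavelet $\chi\in C^{\lceil p\rceil}$ whose dilates and translates $\chi_{ji}(t)=2^{j/2}\chi(2^jt-i)$ are orthonormal (Daubechies, 1992). For $j$ at least some fixed $j_0\ge2$, at least $2^{j-1}$ of them are supported in $[0,1]$. Put

$$E_{ji}=E\left[\chi_{ji}(U)^2+\chi_{ji}(V)^2+\{\chi_{ji}(V)-\chi_{ji}(U)\}^2/D\right].$$

At each level, only boundedly many wavelets are non-zero at a given point. Hence

$$\sum_iE_{ji}\lesssim2^j[1+E\{\min(1,4^jD^2)/D\}]=2^j\psi(2^j).$$

We can therefore choose a set $\mathcal L_j$ of $2^{j-2}$ indices whose wavelets are supported in $[0,1]$ and satisfy $E_{ji}\lesssim\psi(2^j)$.

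Let $2^J\le K^*<2^{J+1}$ and $a_j=\{n\psi(2^j)\}^{-1/2}$. For signs $\sigma_{ji}=\pm1$, define

$$\phi_\sigma=\phi_0+\kappa\sum_{j=j_0}^Ja_j\sum_{i\in\mathcal L_j}\sigma_{ji}\chi_{ji}.$$

By (2) and (7), the Hölder norm of $\phi_\sigma-\phi_0$ is at most

$$C\kappa\sum_{j\le J}a_j2^{j(p+1/2)}\lesssim\kappa\sum_{j\le J}(2^j/K^*)^{p-1/2}\lesssim\kappa.$$

Thus $\phi_\sigma\in\Phi$ when $\kappa$ is a small constant.

Given $(U,V,Z)$, the three cell probabilities under $\phi_\sigma$ are at least $c$, $cD$ and $c$. Changing one sign changes $\phi_\sigma$ by $h=\pm2\kappa a_j\chi_{ji}$. It changes these probabilities by at most constant multiples of

$$|h(U)|,\qquad|h(V)-h(U)|+D\{|h(U)|+|h(V)|\},\qquad|h(V)|.$$

The middle bound uses $G(y)-G(x)=(y-x)\bar G(x,y)$, where $\bar G(x,y)=\int_0^1G'\{x+t(y-x)\}\,dt$ is smooth and positive. The chi-squared divergence for one observation is therefore $\lesssim\kappa^2a_j^2E_{ji}\lesssim\kappa^2/n$. For small $\kappa$, the laws of the two samples are within total variation distance $1/2$.

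Given an estimator $\tilde\phi$, let $\tilde\sigma_{ji}$ be the sign of $\langle\tilde\phi-\phi_0,\chi_{ji}\rangle$. Then

$$\|\tilde\phi-\phi_\sigma\|^2\ge Q:=\kappa^2\sum_{j,i}a_j^21_{[\tilde\sigma_{ji}\ne\sigma_{ji}]},\qquad Q\le Q_0:=\kappa^2\sum_{j=j_0}^J2^{j-2}a_j^2.$$

Averaged over $\sigma$, each sign is misclassified with probability at least $1/4$. So $EQ\ge Q_0/4$ for some $\sigma$, and then $P(Q\ge Q_0/8)\ge1/7$. Finally, (2) and (7) give $Q_0\gtrsim\kappa^2N(K^*)/n\gtrsim\kappa^2r_n^2$. ∎

*Proof of corollary 1.* If $K<K^*$, then

$$\frac{N(K^*)-N(K)}n\le\sum_{k=K}^{K^*-1}\frac1{n\psi(k)}\le\sum_{k\ge K}k^{-2p-1}\lesssim K^{-2p}.$$

With (7) and the monotonicity of $N$, this shows that $r_n^2\asymp N(K^*)/n$.

Let $K\asymp K^*$. Then $N(K)\asymp N(K^*)$ and $K^{2p+1}\asymp n\psi(K)\lesssim nK$. It follows that

$$K^4\lesssim n,\qquad K^4/\{n\psi(K)\}\asymp K^{3-2p},\qquad n\psi(K)/K^{2p+2}\asymp K^{-1}.$$

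Theorems 1 and 2 apply, and $K^{-2p}\lesssim N(K)/n\asymp r_n^2$.

Next let $K^\circ$ be the smallest power of two that is at least $K^*$. Doubling $K$ multiplies both $K^{2p+1}/\psi(K)$ and $K^{2p+1}/\hat\psi(K)$ by at least 8. Since $\mathrm{var}\,\hat\psi(K)\le K\psi(K)/n$, we have $\hat\psi/\psi\to1$ in probability at $K^\circ/4$ and $2K^\circ$. Hence $\hat K_n\in\{K^\circ/2,K^\circ,2K^\circ\}$ with probability tending to one. The conclusions hold for each of these three non-random sequences, and so for $\hat K_n$.

For a fixed design, $\psi(x)$ increases to $1+E(1/D)$. If this limit is finite, then $N(K)\asymp K$ and $r_n\asymp n^{-p/(2p+1)}$. Otherwise $N(K)=o(K)$. Taking $K=\lceil Bn^{1/(2p+1)}\rceil$ with $B$ arbitrarily large then gives $r_n=o(n^{-p/(2p+1)})$. ∎

### Appendix B: The information operator and the likelihood expansion

Assume (C1)–(C6). Because (C4) defines a density, $\int_0^{1/2}t\nu(t)\,dt\lesssim1$. Monotonicity then gives $\nu(1/2)\lesssim1$ and $\int_0^1t\nu(t)\,dt\lesssim1$. Consequently,

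$$f_U+f_V\asymp1,\qquad\psi(x)\asymp1+\int_0^1\min(1,x^2t^2)\nu(t)\,dt.\tag{8}$$

There is also a measure $\mu$ on $(0,1]$ with

$$\nu(t)=\int1_{[t<r]}\,\mu(dr)\ \text{ a.e.},\qquad\int r^2\mu(dr)=2\int_0^1t\nu(t)\,dt\lesssim1.\tag{9}$$

Write $\omega(h,r)=\sup_{t\le\min(r,1)}\|\Delta_th\|$.

**Lemma 1**

*For $K\ge2$ and $x>0$, whenever the right-hand sides are finite:*

(a) $\|h\|_H^2\asymp\sum_{k\ge0}\psi(k)\hat h_k^2$;

(b) $\psi(x)\,\omega(h,1/x)^2\lesssim\|h\|_H^2$;

(c) $\|h\|_H^2\lesssim\psi(K)(\|h\|^2+K^{-2}\|h'\|^2)$;

(d) $\psi(K)\|h'\|^2\lesssim\|h'\|_H^2+K^2\|h\|_H^2$;

(e) $\|s\|_\infty+\|s'\|_\infty\lesssim\zeta\|s\|_H$ *for $s\in\mathcal S_K$.*

*Proof.* Extend $h$ evenly with period 2, and put

$$J(t)=\int_{-1}^1\{h(u+t)-h(u)\}^2du=4\sum_k\hat h_k^2(1-\cos\pi kt).$$

In $\int_0^1J\nu$, the pairs $(u,u+t)$ that do not straddle an integer contribute $2[h]^2$. Those straddling zero contribute

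$$\iint_{u,v>0,\ u+v<1}\{h(v)-h(u)\}^2\nu(u+v)\,du\,dv\le2[h]^2,$$

because $\nu(u+v)\le\nu(|u-v|)$. The same bound holds at one. Thus $\int_0^1J\nu\asymp[h]^2$. For every $r>0$,

$$\int_0^r(1-\cos\pi kt)\,dt\asymp r\min(1,k^2r^2)\asymp\int_0^r\min(1,k^2t^2)\,dt.$$

Integrating with respect to $\mu$ and using (8) proves (a).

For $t\le1/x$, we have $\|\Delta_th\|^2\le J(t)\lesssim\sum_k\hat h_k^2\min(1,k^2/x^2)$. By (2), $\psi(x)\min(1,k^2/x^2)\le\psi(k)$, which proves (b).

Part (c) follows from (8) and $\|\Delta_th\|\le\min(2\|h\|,t\|h'\|)$.

For $u\le1-1/K$,

$$h'(u)=K\Delta_{1/K}h(u)-K\int_0^{1/K}\Delta_th'(u)\,dt.$$

This identity and its mirror image give $\|h'\|\lesssim K\omega(h,1/K)+\omega(h',1/K)$. Now (d) follows from (b).

On a knot interval $\mathcal J$, equivalence of norms for polynomials gives

$$\int_{\mathcal J}s'^2\lesssim K^3\iint_{\mathcal J^2}\{s(v)-s(u)\}^2du\,dv.$$

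Summing over the intervals and using (b) and (2), we obtain $\|s'\|^2\lesssim K^2\omega(s,M/K)^2\lesssim K^2\|s\|_H^2/\psi(K)$. Part (e) follows because $\|s'\|_\infty^2\lesssim K\|s'\|^2$, $\|s\|_\infty\le\|s\|+\|s'\|_\infty$ and $\zeta\gtrsim1$. ∎

**Lemma 2**

*There are functions $c_i(u,v,z)\asymp1$, $i=0,1,2$, uniformly Lipschitz in $(u,v)$, such that*

$$A(\eta,\eta)=E\left[c_0\frac{\{h(V)-h(U)\}^2}{D}+c_1\eta(U)^2+c_2\eta(V)^2\right].\tag{10}$$

*Moreover, $A(\eta,\eta)\asymp|\alpha|^2+\|h\|_H^2$.*

*Proof.* Evaluate $x$ and $y$ in (1) at $\tau_0$. Given $(U,V,Z)$, the trinomial information along $\eta$ is

$$\frac{G'(x)^2\eta(U)^2}{G(x)}+\frac{\{G'(y)\eta(V)-G'(x)\eta(U)\}^2}{G(y)-G(x)}+\frac{G'(y)^2\eta(V)^2}{1-G(y)}.$$

The middle numerator equals

$$G'(x)G'(y)\{h(V)-h(U)\}^2+\{G'(y)-G'(x)\}\{G'(y)\eta(V)^2-G'(x)\eta(U)^2\}.$$

With $\rho=\{G'(y)-G'(x)\}/\{G(y)-G(x)\}$, we obtain (10) with

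$$c_0=\frac{G'(x)G'(y)}{\bar G(x,y)\int_0^1\phi_0'(U+tD)\,dt},\qquad c_1=G'(x)\left\{\frac{G'(x)}{G(x)}-\rho\right\},\qquad c_2=G'(y)\left\{\rho+\frac{G'(y)}{1-G(y)}\right\}.$$

The quantities $G'(x)/G(x)$, $\rho$ and $-G'(y)/\{1-G(y)\}$ are the $dG$-averages of the strictly decreasing function $G''/G'$ over $(-\infty,x)$, $(x,y)$ and $(y,\infty)$. Hence $c_1$ and $c_2$ extend to smooth positive functions of $(x,y)$ on $x\le y$. The bounds and the Lipschitz property follow because $(x,y)$ stays in a compact set and $\phi_0'$ is Lipschitz and bounded below.

By (C4), $[h]^2\lesssim E[\{h(V)-h(U)\}^2/D]\lesssim\|h\|_H^2$. By (C1), $E\eta(U)^2\ge|\alpha|^2/M$. Together with (8), this gives $E\eta(U)^2+E\eta(V)^2\asymp|\alpha|^2+\|h\|^2$. ∎

The next lemma is the regularity estimate mentioned in section 1.

**Lemma 3**

*If $f''\in H$, $f'(0)=f'(1)=0$ and $\alpha\in R^d$, then*

$$A\{(\alpha,f),(0,-f'')\}\ge c\|f'\|_H^2-C(|\alpha|^2+\|f\|_H^2).$$

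*Proof.* Polarize (10), integrate out $Z$ and put $t=v-u$. Then $A\{(\alpha,f),(0,h)\}$ equals

$$\int_0^1\!\!\int_0^{1-t}\Big[a_0\,\Delta_tf\,\Delta_th+\{a_1f(u)+b_1^{\mathrm T}\alpha\}h(u)+\{a_2f(u+t)+b_2^{\mathrm T}\alpha\}h(u+t)\Big]du\,dt.$$

Each of $a_0$, $a_i/t$ and $b_i/t$, $i=1,2$, is a combination of $\nu(t)$ and $\nu_1(t)$ with bounded coefficients that are Lipschitz in $(u,t)$. The coefficients of $\nu$ in $a_0$, $a_1/t$ and $a_2/t$ are bounded below by $c$.

Take $h=-f''$ and integrate by parts in $u$ for fixed $t$. The terms in which the derivative falls on $f$ sum to $\|(0,f')\|_A^2\ge c\|f'\|_H^2$. By the Cauchy–Schwarz inequality and $\int t\nu\lesssim1$, the terms in which it falls on the coefficients are bounded in absolute value by $C(|\alpha|+\|f\|_H)\|f'\|_H$.

There remain boundary terms at $u=0$ and $u=1-t$. Put $F(t)=f(t)-f(0)$ and $L=|\alpha|+\|f\|_\infty$. Since $f'(0)=0$, the term at $u=0$ is

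$$B_0=\int_0^1\{a_0(0,t)F(t)+a_2(0,t)f(t)+b_2(0,t)^{\mathrm T}\alpha\}F'(t)\,dt.$$

Its $\nu_1$ part is $O(L\|f'\|)$. Substituting $f=F+f(0)$, we can write its $\nu$ part as

$$\int_0^1\{P(t)F(t)+tQ(t)\}F'(t)\nu(t)\,dt=\int\mu(dr)\int_0^r(PF+tQ)F'\,dt.$$

Here $P\ge c$, $|P'|\le C$ and $|Q|+|Q'|\le CL$. Fubini's theorem applies because $|F'(t)|\le t^{1/2}\|f''\|$, so that the integrand is $O\{t\nu(t)\}$. Since $|F|\le2L$, integration by parts in $t$ gives

$$\begin{aligned}\int_0^r(PF+tQ)F'\,dt&=\tfrac12P(r)F(r)^2+rQ(r)F(r)-\int_0^r\{\tfrac12P'F^2+(tQ)'F\}\,dt\\&\ge cF(r)^2-CLr\sup_{[0,r]}|F|.\end{aligned}\tag{11}$$

Let $\mathcal E(r)=\int_0^r\|\Delta_tf'\|^2dt$, so that $\int\mathcal E\,d\mu=[f']^2$. The mean of $f'$ over $[0,r]$ is $F(r)/r$. Therefore, for $t\le r$,

$$|F(t)-tF(r)/r|^2\le r\int_0^r\{f'-F(r)/r\}^2=\tfrac12\iint_{[0,r]^2}\{f'(v)-f'(u)\}^2du\,dv\le\mathcal E(r).$$

Thus $\sup_{[0,r]}|F|\le|F(r)|+\mathcal E(r)^{1/2}$. Completing the square shows that (11) is at least $-CL^2r^2-CLr\mathcal E(r)^{1/2}$. By (9) and the Cauchy–Schwarz inequality,

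$$B_0\ge-CL^2-CL\|f'\|_H.$$

The term at $u=1-t$ has the same form, with $F(t)=f(1-t)-f(1)$ and with $(a_1,b_1)$ in place of $(a_2,b_2)$. It obeys the same bound. Altogether,

$$A\{(\alpha,f),(0,-f'')\}\ge c\|f'\|_H^2-C(L+\|f\|_H)\|f'\|_H-CL^2.$$

The result follows from $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$ and Young's inequality. ∎

**Lemma 4**

*Let $\eta=(\alpha,g)\in R^d\times H$ and $e\in L_2$ satisfy $A\{\eta,(0,h)\}=\langle e,h\rangle$ for all $h\in H$. For $K\ge2$, there is $s\in\mathcal S_K$ with*

$$\|g-s\|_H\lesssim\psi(K)^{-1/2}\|e\|+K^{-1}\|\eta\|_A.$$

*If $e=0$, then also $\|(\alpha,s)\|_L\lesssim K^{1/2}\|\eta\|_A$.*

*Proof.* Define $f$ by $\hat f_k=\hat g_k/(1+\pi^2k^2/K^2)$. Then $g-f=-K^{-2}f''$ and $f'(0)=f'(1)=0$. Lemma 1(a) gives $\|f\|_H\lesssim\|g\|_H$, so $f''\in H$. Taking $h=g-f$ in the hypothesis,

$$\langle e,g-f\rangle=\|(0,g-f)\|_A^2+K^{-2}A\{(\alpha,f),(0,-f'')\}.$$

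Put $Y^2=K^{-4}\|f''\|_H^2+K^{-2}\|f'\|_H^2$. Lemmas 2 and 3 yield

$$Y^2\lesssim\|e\|K^{-2}\|f''\|+K^{-2}\|\eta\|_A^2.$$

Lemma 1(d), applied to $f'$, gives $K^{-2}\|f''\|\lesssim\psi(K)^{-1/2}Y$. Hence

$$Y\lesssim\psi(K)^{-1/2}\|e\|+K^{-1}\|\eta\|_A.$$

Choose $s$ for $f$ as in (S2). By lemma 1(c), $\|f-s\|_H\lesssim\psi(K)^{1/2}K^{-2}\|f''\|\lesssim Y$. Since $\|g-f\|_H\le Y$, the first assertion follows.

If $e=0$, then $\|s'\|\lesssim\|f'\|+K^{-1}\|f''\|\lesssim KY\lesssim\|\eta\|_A$ and $\|s\|\lesssim\|\eta\|_A$. The second assertion follows from $\|s'\|_\infty\lesssim K^{1/2}\|s'\|$. ∎

**Lemma 5**

*Under* (3), *$\hat\tau_n$ exists and is unique with probability tending to one, and $\|\hat\tau_n-\tau_0\|_A=O_p(\varepsilon)$. For $s\in\mathcal T_K$, define $R_n(s)=A(\hat\tau_n-\tau_0,s)-W_n(s)$. Then*

$$\sup_{s\in\mathcal T_K,\ \|s\|_A\le1}|R_n(s)|=O_p(\zeta\varepsilon^2),\qquad R_n(s_n)=O_p(\|s_n\|_L\varepsilon^2)\tag{12}$$

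*for every non-random sequence $s_n\in\mathcal T_K$. Moreover, $\mathbb P_n\{\dot l(\hat\tau_n)[s]\}^2=\{1+o_p(1)\}\|s\|_A^2$ uniformly over $s\in\mathcal T_K$.*

*Proof.* Define the random seminorm

$$|\eta|_X^2=\eta(U)^2+\eta(V)^2+\delta_2\{h(V)-h(U)\}^2/D^2.$$

Clearly $|\eta|_X\lesssim\|\eta\|_L$. Since $E(\delta_2\mid U,V,Z)\lesssim D$, lemma 2 gives $E|\eta|_X^2\lesssim\|\eta\|_A^2$.

The middle logarithm in (1) equals

$$\log[\{\phi(V)-\phi(U)\}/D]+\log\bar G(x,y)+\log D.$$

When $\|\tau-\tau_0\|_L\le1/(2M)$, the difference quotient is at least $1/(2M)$. On this neighbourhood, the derivatives of $l$ therefore satisfy

$$|l^{(j)}(\tau)[\eta_1,\ldots,\eta_j]|\lesssim|\eta_1|_X\cdots|\eta_j|_X,\qquad j=1,2,3.\tag{13}$$

The trinomial likelihood identities give $E\dot l(\tau_0)=0$ and $-E\ddot l(\tau_0)=A$.

Let $\Gamma=\sum_j|e_j|_X^2$. Then $E\Gamma\lesssim K$. Also $\Gamma\lesssim\zeta^2$, because $|\cdot|_X^2$ is a sum of three squared linear functionals, each of norm $\lesssim\zeta$ on $\mathcal T_K$ by lemma 1(e).

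Consider any bilinear form, depending on $X$, that is bounded by $C|\eta|_X|\tilde\eta|_X$. Let $\mathbb B_n$ be its centred sample average. Expanding in the basis $\{e_j\}$ and summing variances gives, for non-random Lipschitz $\eta$ and $\tilde\eta$,

$$\begin{aligned}E\sup_{s,\tilde s}\mathbb B_n(s,\tilde s)^2&\lesssim E\Gamma^2/n\lesssim\zeta^2K/n,\\E\sup_s\mathbb B_n(\eta,s)^2&\lesssim E(\Gamma|\eta|_X^2)/n\lesssim\min(\zeta^2\|\eta\|_A^2,\,K\|\eta\|_L^2)/n,\\E\,\mathbb B_n(\eta,\tilde\eta)^2&\lesssim\|\eta\|_A^2\|\tilde\eta\|_L^2/n.\end{aligned}\tag{14}$$

The suprema are over the unit ball of $\mathcal T_K$. The first bound tends to zero by (4). In particular, $\mathbb P_n|s|_X^2=O_p(1)\|s\|_A^2$ uniformly on $\mathcal T_K$.

Fix $B>0$, and consider the ball of points $\tau=\tau_0+\eta_0+\eta$ with $\eta\in\mathcal T_K$ and $\|\eta\|_A\le B\varepsilon$. By (4), (5) and lemma 1(e), $\|\tau-\tau_0\|_L\to0$ uniformly on this ball.

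The ball lies in $R^d\times\mathcal M_K$ for large $n$. To see this, note that the B-spline coefficients of $\phi'$ are positive multiples of the successive differences of those of $\phi$. Apply (S3) to $\phi'-\phi_0'(t)$, with $t$ in the support of the relevant B-spline. Since B-splines sum to one, each coefficient of $\phi'$ is at least $1/M-C(\|\phi'-\phi_0'\|_\infty+K^{-1})>0$.

Let $\mathbb B_n=-\mathbb P_n\ddot l(\tau_0)-A$. Taylor's theorem and (13) give, on the ball,

$$\mathbb P_n\dot l(\tau)[s]=W_n(s)-A(\eta_0+\eta,s)-\mathbb B_n(\eta_0+\eta,s)+O(\|s\|_L\,\mathbb P_n|\eta_0+\eta|_X^2).\tag{15}$$

By (5) and Markov's inequality, $\mathbb P_n|\eta_0+\eta|_X^2=O_p(\varepsilon^2)$ uniformly on the ball. By (14) and $K/n\le\varepsilon^2$, the last two terms of (15) therefore satisfy both bounds in (12), uniformly on the ball.

Take $s=\eta$ with $\|\eta\|_A=B\varepsilon$. The right-hand side of (15) is at most

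$$B\varepsilon\Big[\Big\{\sum_jW_n(e_j)^2\Big\}^{1/2}+C\varepsilon+o_p(\varepsilon)-B\varepsilon\Big].$$

Since $E\sum_jW_n(e_j)^2\lesssim\varepsilon^2$, this is negative with probability at least $1-C/B^2-o(1)$ when $B$ is large. On that event, the maximum of $\mathbb P_nl$ over the ball is attained at an interior stationary point.

By (13) and (14), $-\mathbb P_n\ddot l(\tau)[s,s]=\{1+o_p(1)\}\|s\|_A^2$ uniformly on the ball. The stationary point is thus a strict local maximum, and by concavity it is the unique maximizer over $R^d\times\mathcal M_K$. As $B$ is arbitrary, we obtain existence, uniqueness, $\|\hat\tau_n-\tau_0\|_A=O_p(\varepsilon)$ and $\|\hat\tau_n-\tau_0\|_L=o_p(1)$. Setting (15) equal to zero at $\hat\tau_n$ gives (12).

Finally, (13) gives $|\dot l(\hat\tau_n)[s]-\dot l(\tau_0)[s]|\lesssim\|\hat\tau_n-\tau_0\|_L|s|_X$. The last assertion follows from the first bound in (14), applied to the form $\dot l(\tau_0)[s]\,\dot l(\tau_0)[\tilde s]$. ∎
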